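\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\title{The Optimal Cost of Stealthy Attacks on\\ Stochastic Multi-Armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stochastic bandit learner can screen its rewards for poisoning with a test of homogeneity. Wang, Wang and Wang (2024) showed that evading this test depends on a margin $\Delta$ set by the first observed reward. For small $\Delta>0$ they attack UCB1 at cost $O(\Delta^{-2}\log T)$ and $\epsilon$-greedy at cost $O(\Delta^{-4}\log T)$. We determine the optimal cost against UCB1, with its leading constant and uniformly in the margin, whenever the first arm is better than the target. It is logarithmic for fixed $\Delta>0$, of order $T^{2/3}(\log T)^{1/3}$ in the previously untreated case $\Delta=0$, and linear for fixed $\Delta<0$. One online attack attains it without knowing any mean, and the lower bound holds even for attackers who see all rewards in advance. Against $\epsilon$-greedy we remove the blow-up in $\Delta$: the cost stays logarithmic at the threshold and slightly past it. For a general class of algorithms, we show that stealthy attacks of sublinear cost exist exactly when $\Delta\ge0$.
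\end{abstract}

\section{Introduction}

A stochastic multi-armed bandit (MAB) algorithm chooses repeatedly among arms with unknown reward distributions, and it learns only from the rewards it is shown \citep{auer}. An attacker who edits those rewards can therefore steer it. Over $T$ rounds, edits of total size $O(\log T)$ make UCB1 or $\epsilon$-greedy play a chosen target arm almost always \citep{jun,liu}. About $\sqrt{\log T}$ is enough for UCB1 \citep{zuo}.

These attacks assume that the learner does not check its data. \citet{www} gave the learner a test of homogeneity and called an attack \emph{stealthy} if it passes the test. Under this test, the first observed reward puts a floor under the apparent mean of the first arm. The outcome depends on the \emph{margin} $\Delta$ by which the mean of the target exceeds that floor. For fixed $\Delta<0$, they showed that stealthy attacks of sublinear cost fail. For $\Delta>0$, their two main theorems give stealthy attacks on UCB1 and $\epsilon$-greedy. The cost bounds have no matching lower bounds, diverge as $\Delta\to0$, and do not cover $\Delta=0$. Small margins matter because the margin is random. We will see that with Gaussian rewards they account for almost all of the expected cost of attacking UCB1 on the event $\Delta\ge0$.

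This paper determines what stealth costs. Section~\ref{sec:det} recalls the test and gives lower bounds for every attack that passes it. Section~\ref{sec:att} builds attacks from two operations. The first holds the empirical mean of the first arm in a narrow tube at the bottom of its permitted range. The second raises the rewards of the target without alerting the test. We then turn to general algorithms. All proofs are in the appendix.

Our contributions are the following.
\begin{itemize}
\item We improve Theorem~1 of \citet{www} to an attack on UCB1 that works at every margin and obtains $T-o(T)$ target pulls on every run. When the first arm is better than the target, its cost is optimal up to a factor $1+o(1)$, uniformly in the margin. Averaged over nonnegative margins the cost is $O(T^{1/3}(\log T)^{2/3})$, whereas attacks that leave the target untouched, as theirs does, need $\Omega(\sqrt{T\log T})$.
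\item We remove the factor $\Delta^{-4}$ from their theorem on $\epsilon$-greedy and locate the negative margin at which the cost stops being logarithmic. For a uniform version of their general class of algorithms, we find the exact threshold of attackability.
\end{itemize}

\section{Related Work}

Reward poisoning of stochastic bandits was introduced by \citet{jun} and extended to unknown algorithms by \citet{liu}. \citet{zuo} proved nearly matching bounds of order $\sqrt{\log T}$ for UCB1 and a logarithmic lower bound for $\epsilon$-greedy, with no detector present. We borrow from that paper the idea of examining the last round in which the target is chosen, and the depth $\sqrt{\log T}$ at which an arm stops being pulled. Attackability as a property of an instance goes back to \citet{wxw}. The detector, the notion of stealth and the idea of pushing the first arm to its floor are due to \citet{www}. We know of no later improvement of their bounds.

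Among defenses, \citet{lykouris} and \citet{gupta} designed algorithms whose regret degrades gracefully with the amount of corruption. \citet{rangi} studied verified rewards, and proved a logarithmic lower bound on the cost of attacking UCB when rewards are bounded.

The closest work in technique is that of \citet{zeng}, who inject bounded fake samples into the offline data of a warm-started learner. Like \citet{xu}, they promote the target. They show that promotion is necessary when the target's mean is near the smallest allowed reward, and they find the optimal number of injections there, of order $T^{2/3}(N\log T)^{1/3}$ for $N$ arms, with its constant. The balance between promotion and suppression that gives our exponent $2/3$ is the one found in their paper. Their model has no detector and counts injected samples. In ours, the floor moves with the sample size, every edit must pass the test, and the cost is the total size of the edits. Finally, our two operations are discrete Skorokhod reflections \citep{kruk}, whose connection with minimal total variation is well known \citep{loch}.

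\section{Preliminaries}

We use the model of \citet{www}. There are $N\ge2$ arms with $\sigma$-sub-Gaussian rewards and means $\mu_1,\dots,\mu_N$, and a known horizon $T>N$. We write $L=\log T$, $\Delta_{ij}=\mu_i-\mu_j$ and $x^+=\max\{x,0\}$. In round $t$ the learner pulls arm $I_t$. The attacker sees the reward $r_t^0$ and shows the learner $r_t=r_t^0-\alpha_t$. The cost is $C(T)=\sum_{t\le T}|\alpha_t|$. After round $t$, arm $i$ has $N_i(t)$ pulls, pre-attack empirical mean $\hat\mu_i^0(t)$ and post-attack empirical mean $\hat\mu_i(t)$. The learner pulls arm $1$ first. The target is an arm $K\ne1$, and the attacker wants $N_K(T)=T-o(T)$.

UCB1 and $\epsilon$-greedy pull arm $t$ in rounds $t\le N$. After that, UCB1 pulls an arm with the largest \emph{index}
\[
\hat\mu_i(t-1)+3\sigma\sqrt{\log t/N_i(t-1)}.
\]
The $\epsilon$-greedy algorithm explores a uniform arm with probability $\min\{1,cN/t\}$, where $c>0$. Otherwise it exploits an arm with the largest $\hat\mu_i(t-1)$. Ties are broken arbitrarily.

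We regard the pre-attack rewards as drawn in advance. Let $X_{i,k}$ be the reward of the $k$th pull of arm $i$, and let $W_i(n)=\sum_{k\le n}(X_{i,k}-\mu_i)$.

\paragraph{The first reward.} The attack of \citet{www} leaves $r_1$ unchanged, and their theorems treat it as given. We do the same. Except in Corollary~\ref{cor:avg}, all probabilities and expectations are conditional on $r_1$. This convention is what creates a threshold: without it, the attacker could subtract $10\sigma\sqrt L$ from every reward of every non-target arm.

\section{Detection Method}\label{sec:det}

For a public parameter $\delta\in(0,1)$, put
\[
A=\frac{\pi^2N}{3\delta},\qquad \beta(n)=\beta(n,\delta)=\sigma\sqrt{\frac{2\log(An^2)}{n}}.
\]
Since $A>6$, the function $\beta$ decreases on the positive integers and $\beta(n)>1.8\sigma/\sqrt n$.

\paragraph{The test \citep{www}.} Call $\theta$ a \emph{witness} for arm $i$ if $|\hat\mu_i(t)-\theta|<\beta(N_i(t))$ for every round $t$ so far with $N_i(t)\ge1$. The learner detects an attack when some arm has no witness. An attack is \emph{stealthy} if in every environment it is detected with probability at most $\delta$.

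Define the floor and the margin by
\[
\ell=r_1-\beta(1),\qquad \Delta=\mu_K-\ell .
\]
In the notation of \citet{www}, $\Delta=\beta(1)-\Delta^0_{1K}$. Every witness for arm $1$ exceeds $\ell$, so an undetected run satisfies
\begin{equation}\label{eq:floor}
\hat\mu_1(t)\ge\ell-\beta(N_1(t))\qquad\text{for all }t.
\end{equation}

In asymptotic statements, the environment and $N,\sigma,\delta,c$ are fixed and $T\to\infty$. Unless $\Delta$ is said to be fixed, the statements are \emph{uniform over $|\Delta|\le R$}, for any fixed $R$. In particular, the margin may depend on $T$. An $o(\cdot)$ term in a hypothesis stands for an arbitrary fixed function of that order.

We first consider UCB1. Suppose $\Delta_{1K}>0$. With $\kappa=3-\sqrt{8/3}$, define
\[
\nu(x)=\frac{\sigma^2}{x^2}\Big(3\sqrt L-\sqrt{8(\log(\sigma/x))^+}\Big)^2,\qquad
\Delta_*=\Big(\frac{2\kappa^2\sigma^2\Delta_{1K}L}{T}\Big)^{1/3},\qquad
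\bar\Delta=\max\{\Delta,\Delta_*\},
\]
and
\begin{equation}\label{eq:V}
V=(\Delta_{1K}+\bar\Delta)\,\nu(\bar\Delta)+T(\bar\Delta-\Delta).
\end{equation}
Roughly, arm $1$ needs $\nu(x)$ pulls before its index can fall to $\ell+x$. The first term of $V$ pays for those pulls, and the second pays for raising the target to $\ell+\bar\Delta$. The main regimes are as follows.
\begin{center}
\begin{tabular}{ll}
\toprule
Margin & $V$, up to a factor $1+o(1)$\\
\midrule
$\Delta>0$ fixed & $9\sigma^2(\Delta_{1K}+\Delta)\Delta^{-2}\log T$\\
$\Delta=\sigma T^{-a}$, $0<a<1/3$ & $\Delta_{1K}(3-\sqrt{8a})^2\,T^{2a}\log T$\\
$|\Delta|=o(\Delta_*)$ & $\frac32(2\kappa^2\sigma^2\Delta_{1K})^{1/3}\,T^{2/3}(\log T)^{1/3}$\\
$\Delta<0$ fixed & $|\Delta|\,T$\\
\bottomrule
\end{tabular}
\end{center}

\begin{lemma}\label{lem:lowucb}
Let the learner run UCB1 and let $\Delta_{1K}>0$. With probability $1-o(1)$, the pre-attack rewards are such that every undetected sequence of manipulations has the following properties.
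\begin{enumerate}
\item[(a)] If $N_K(T)=T-o(T)$, then $C(T)\ge(1-o(1))V$.
\item[(b)] If $\Delta\ge0$, $N_K(T)\ge T/2$ and no reward of the target is changed, then $N_1(T)$ and $C(T)$ are both $\Omega(\min\{T,L/\Delta^2\})$.
\end{enumerate}
\end{lemma}

The event does not depend on the attack, so the lemma covers attackers who know all future rewards. Part (a) shows that the test raises the cost from about $\sqrt{\log T}$ to order $\log T$ even at a fixed positive margin. Part (b) shows that suppressing the other arms cannot succeed by itself at $\Delta=0$.

For $\epsilon$-greedy, the relevant scale is $s=\beta(cL)\sim2\sigma\sqrt{\log L/(cL)}$.

\begin{lemma}\label{lem:loweps}
Let the learner run $\epsilon$-greedy and fix $\zeta\in(0,1)$. With probability $1-o(1)$ over the pre-attack rewards and the learner's coins, every undetected sequence of manipulations with $N_K(T)=T-o(T)$ has
\[
C(T)\ge\Big(c\sum_{i\ne K}\Delta_{iK}^+-o(1)\Big)L .
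\]
If $\Delta\le-(1+\zeta)s$, it also has $C(T)\ge(1-o(1))(|\Delta|-s)T$.
\end{lemma}

\section{Stealthy Attacks}\label{sec:att}

We now give the attacks. They are online and use no knowledge of the reward distributions beyond $\sigma$. They meet the stealth requirement for each value of $r_1$ separately.

\subsection{Stealthy Attacks against UCB1 and $\epsilon$-greedy}

\paragraph{The tube.} At the $n$th pull of arm $1$, for $n\ge2$, the attacker makes the smallest change that puts the post-attack mean in
\[
J_n=\Big[\ell-\beta(n)+\frac{\sigma}{2\sqrt n},\ \ell-\beta(n)+\frac{3\sigma}{2\sqrt n}\Big].
\]
Let $D(n)$ be the cost of doing so on $X_{1,1},\dots,X_{1,n}$, and put $G=|\mu_1-\ell|=|\Delta_{1K}+\Delta|$.

\begin{lemma}\label{lem:tube}
Under the tube, $\ell+\sigma/(4\sqrt T)$ is always a witness for arm $1$. For $n\ge1$ and $k\ge3$,
\[
\E\big(D(n)-nG\big)^+\le4n\beta(n),\qquad \E[D(k)-D(k-1)]\le G+2\beta(1).
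\]
\end{lemma}

\citet{www} hold the mean on the curve $\ell-\beta(n)$, which requires cancelling the noise in every sample. The tube absorbs this noise, so to first order only the drift is paid for.

\paragraph{Lifting and capping.} To \emph{lift} an arm to a level is to add to its current reward the smallest nonnegative amount that makes its post-attack mean at least that level. To \emph{cap} it is to subtract the smallest nonnegative amount that makes the mean at most that level.

\begin{lemma}\label{lem:lift}
Let arm $i\ne1$ be lifted to an adaptively chosen level $\lambda_m$ at its $m$th pull. Suppose that each run admits a number $\lambda$ with $\lambda-\beta(m)<\lambda_m\le\lambda$ for all pulls $m$ in that run.
\begin{enumerate}
\item[(a)] With probability at least $1-\delta/N$, the number $\max\{\mu_i,\lambda\}$ is a witness for arm $i$.
\item[(b)] The first $m$ pulls cost at most $m(\lambda-\mu_i)^++\max_{j\le m}|W_i(j)|$.
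\item[(c)] If always $\lambda\le\mu_i-a$ for a constant $a>0$, the expected total cost is at most $\sigma^2/(2a)$.
\end{enumerate}
The mirror statements hold for capping.
\end{lemma}

The level is allowed to move a little during the early pulls. This lets the attacker estimate the best level before committing to it.

\paragraph{The attack on UCB1.} Put $\rho_-=\sigma T^{-1/3}$, $\rho_+=\rho_-\sqrt L$ and $\tau=\lfloor T^{2/3}/L\rfloor\ge1$.
\begin{enumerate}
\item Keep arm $1$ in the tube.
\item For $i\ne1,K$, replace the first reward of arm $i$ by $\min\{X_{i,1},\ \ell-\beta(1)-3\sigma\sqrt L\}$.
\item Lift the target to $\ell$ on its first $\tau$ pulls. If pull $\tau+1$ occurs in round $t$, let $\rho$ be the point of $[\rho_-,\rho_+]$ nearest to
\[
\Big(2\kappa^2\sigma^2\big(\hat\mu_1^0(t-1)-\hat\mu_K^0(t-1)\big)^+L/T\Big)^{1/3}.
\]
Lift the target to $\ell+\rho$ on this pull and all later ones.
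\end{enumerate}

\begin{theorem}\label{thm:ucb}
Let the learner run UCB1, and put $n_0=1+\lceil9\sigma^2L/\max\{\Delta,\rho_-\}^2\rceil$. Parts (a) and (b) hold for every environment, margin and horizon.
\begin{enumerate}
\item[(a)] The attack is detected with probability at most $\delta/N$. The number of non-target pulls is at most $9T^{2/3}L+N$ on every run, and at most $n_0+N-2$ with probability at least $1-n_0^{-5/2}$.
\item[(b)] The cost satisfies
\[
\E\,C(T)\le(n_0+1)G+6n_0\beta(n_0)+\sum_{i\ne1,K}\Big((\mu_i-\ell)^++\beta(1)+4\sigma\sqrt L\Big)+\Lambda,
\]
where $\Lambda=\sigma^2/\Delta$ if $\Delta>2\rho_+$, and $\Lambda=T(\rho_+-\Delta)^++2\sigma\sqrt T$ otherwise.
\item[(c)] If $\Delta_{1K}>0$, then $\E(C(T)-V)^+=o(V)$. Hence, with probability $1-o(1)$,
\[
C(T)\le(1+o(1))V,
\]
which matches Lemma~\ref{lem:lowucb}(a).
\end{enumerate}
\end{theorem}

Theorem~1 of \citet{www} requires $\Delta>0$ and has a failure parameter $\eta$. However their attack is tuned, its cost bound contains the term $18\sigma^2(\beta(1)+\beta(1,\eta))L/\Delta^2$. For fixed $\Delta>0$, our leading term is $9\sigma^2GL/\Delta^2$. On their concentration event we have $G<\beta(1)+\beta(1,\eta)$, so our term is less than half of theirs. For small margins the gain is polynomial. Their bound is at least linear once $\Delta=O(\sqrt{L/T})$, while $V=O(T^{2/3}L^{1/3})$ for all $\Delta\in[0,R]$.

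The polynomial gain also appears in a fixed environment when we average over the first reward.

\begin{corollary}\label{cor:avg}
Let the learner run UCB1 and let $\Delta_{1K}>0$. Suppose $r_1$ has a bounded density that is continuous at $\mu_K+\beta(1)$, with value $f_0>0$ there. Put
\[
M=\tfrac32f_0\,(2\kappa^2\sigma^2\Delta_{1K})^{2/3}\,T^{1/3}L^{2/3}.
\]
The attack above has $\E[C(T)\mathbf 1_{\{\Delta\ge0\}}]\le(1+o(1))M$.

Conversely, fix $p>0$. Suppose that, given any margin in $[0,\sigma]$, an attack is undetected and has $N_K(T)=T-o(T)$ with probability at least $p$. Then its value of this expectation is at least $(p-o(1))M$. If it never changes the target's rewards, the expectation is $\Omega(\sqrt{TL})$, even when only $N_K(T)\ge T/2$ is required.
\end{corollary}

The assumption $\Delta_{1K}>0$ in Theorem~\ref{thm:ucb}(c) reflects a real obstruction. The test forces the attacker to commit to an apparent mean for arm $1$ after a bounded number of its samples. As a result, no online attack is optimal for both signs of $\Delta_{1K}$.

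\begin{lemma}\label{lem:sign}
Let $N\ge3$ and $\delta<1/3$, and let rewards be Gaussian with variance $\sigma^2$. Fix $\mu_2,\dots,\mu_N$ and a margin $\Delta\in(0,\beta(1))$. For a small enough fixed $h>0$, let $P_\pm$ be the environments with $\mu_1=\mu_K\pm h$. Say that an attack on UCB1 \emph{wins} with a given budget if, with probability at least $2/3$, it is undetected, stays within budget and has $N_K(T)=T-o(T)$.

For large $T$, one attack wins in $P_+$ with budget $(1+o(1))V$, and another wins in $P_-$ with budget $O(\sqrt L)$. No online attack wins both in $P_+$ with budget $3V/2$ and in $P_-$ with budget $o(L)$.
\end{lemma}

\paragraph{The attack on $\epsilon$-greedy.} Put $\bar n=\lceil cL+L^{2/3}\rceil$, and let $\lambda_0$ be the largest point of $J_2\cup\dots\cup J_{\bar n}$. Keep arm $1$ in the tube, cap every other non-target arm at $\lambda_0$, and lift the target to $\lambda_0+\sigma/T$.

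\begin{theorem}\label{thm:eps}
Let the learner run $\epsilon$-greedy and fix $\zeta\in(0,1)$. This attack is stealthy. With probability $1-o(1)$, each non-target arm is pulled at most $\bar n$ times and
\[
C(T)\le
\begin{cases}
c\Big(|\Delta_{1K}+\Delta|+\sum_{i\ne1,K}(\Delta_{iK}+\Delta)^++o(1)\Big)L,&\text{if }\Delta\ge-(1-\zeta)s,\\[4pt]
(1+o(1))(|\Delta|-s)T,&\text{if }\Delta\le-(1+\zeta)s.
\end{cases}
\]
\end{theorem}

Theorem~2 of \citet{www} has a term of order $\sigma^4L/\Delta^4$ in both the cost and the number of non-target pulls. That term is absent here. The second case matches Lemma~\ref{lem:loweps}. The first matches it in order whenever the target is suboptimal, and in the constant when $\Delta_{1K}\ge0$ and $\Delta\to0$. The earlier bounds suggested that $\epsilon$-greedy is the harder algorithm to attack near the threshold. In fact it costs order $\log T$ there, while UCB1 costs order $T^{2/3}(\log T)^{1/3}$.

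\subsection{Stealthy Attacks on General Algorithms}

Call a learner \emph{pathwise consistent} if there is a function $g$, with $g(T,x)=o(T)$ for each $x>0$, that has the following property. On every undetected run, and for all witnesses $\theta_1,\dots,\theta_N$, each arm with $\theta_i\le\max_j\theta_j-x$ is pulled at most $g(T,x)$ times. This is a version of the EARR property of \citet{www} in which the bound depends on the means only through the gap. For EARR algorithms they proved failure when $\Delta<-\beta(1)$ and gave no attack.

\begin{theorem}\label{thm:gen}
Let the learner be pathwise consistent and fix $\Delta$. With probability $1-o(1)$, every undetected run with $N_K(T)=T-o(T)$ costs at least $((-\Delta)^+-o(1))T$. There is a stealthy attack that, with probability at least $1-\delta-o(1)$, is undetected, has $N_K(T)=T-o(T)$ and costs at most $((-\Delta)^++o(1))T$.
\end{theorem}

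For this class, sublinear cost is therefore possible exactly when $\Delta\ge0$.

\section{Conclusion}

We found the optimal cost of stealthy attacks on UCB1 across the threshold of attackability, whenever the first arm is better than the target. We also showed that $\epsilon$-greedy remains cheap to attack at the threshold, and we located the threshold for a general class of learners. We have not determined the best online constant for $\epsilon$-greedy at a fixed positive margin. Our attacks use the horizon, and we leave open the optimal cost when it is unknown.

\appendix

\section{Definitions and Prerequisites}

A centered variable $\xi$ is $\sigma$-sub-Gaussian if $\E e^{u\xi}\le e^{u^2\sigma^2/2}$ for all $u$. Then $\E\xi^2\le\sigma^2$. Let $W(j)$, $j\ge0$, be partial sums of independent such variables. The maximal inequalities of Doob and Ville give, for $x,a>0$,
\begin{equation}\label{eq:max}
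\begin{gathered}
\PP\Big(\max_{j\le m}W(j)\ge x\Big)\le e^{-x^2/(2m\sigma^2)},\qquad
\E\max_{j\le m}|W(j)|\le2\sigma\sqrt m,\\
\PP\Big(\sup_j\,(W(j)-aj)\ge x\Big)\le e^{-2ax/\sigma^2}.
\end{gathered}
\end{equation}

We use two events that depend only on the pre-attack rewards:
\begin{align*}
\mathcal E&=\{|W_i(n)|\le3\sigma\sqrt{nL}\text{ for all $i$ and all }n\le T\},\\
\mathcal F&=\{|W_i(n)|\le e_Tn\text{ for all $i$ and all }n\ge\sqrt L\}.
\end{align*}
The conditioned summand $r_1-\mu_1$ is bounded when $|\Delta|\le R$. Applying \eqref{eq:max} with $x=2\sigma\sqrt{nL}$ to the other summands gives $\PP(\mathcal E^c)\le2N/T$ for large $T$. By the strong law of large numbers, we can choose $e_T\to0$ so that $\PP(\mathcal F)=1-o(1)$.

For $|a|\le2$, define
\[
\gamma_a(n)=\frac{\sigma(3\sqrt L+a)}{\sqrt n}-\beta(n).
\]
For $x\ge\rho_-$, the definition of $\nu$ gives
\begin{equation}\label{eq:nu}
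\kappa^2\sigma^2L/x^2\le\nu(x)\le9\sigma^2L/x^2,
\end{equation}
and $\nu(x')\sim\nu(x)$ whenever $x'\sim x$. When $\Delta_{1K}>0$, we have $\rho_-=o(\Delta_*)$ and $\Delta_*=o(\rho_+)$. Substitution in \eqref{eq:V} shows that if $\Delta/\Delta_*\to u\in\mathbb R$, then
\begin{equation}\label{eq:v}
\frac V{T\Delta_*}\to v(u)=\begin{cases}3/2-u,&u\le1,\\ 1/(2u^2),&u\ge1.\end{cases}
\end{equation}

\begin{lemma}\label{lem:inv}
Fix $\zeta\in(0,1)$ and $R$. For large $T$, all $x\in[\rho_-,R]$ and all $1\le n\le T$, we have $\gamma_a(n)\ge\frac\sigma2\sqrt{L/n}$ and
\[
n\le(1-\zeta)\nu(x)\ \Rightarrow\ \gamma_a(n)>x,\qquad
n\ge(1+\zeta)\nu(x)\ \Rightarrow\ \gamma_a(n)<x.
\]
\end{lemma}
\begin{proof}
For large $T$, the quantity $\sqrt n\,\gamma_a(n)/\sigma=3\sqrt L+a-\sqrt{2\log(An^2)}$ lies in $[\sqrt L/2,4\sqrt L]$. This gives the first claim. With \eqref{eq:nu}, it also gives both implications unless $1/4\le nx^2/(\sigma^2L)\le16$. In that range $\log n=2(\log(\sigma/x))^++O(\log L)$, so
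\[
\sqrt n\,\gamma_a(n)=x\sqrt{\nu(x)}+O(\sqrt{\log L})=(1+o(1))\,x\sqrt{\nu(x)}.
\]
Both implications follow.
\end{proof}

For $\epsilon$-greedy, the number of exploration pulls of an arm by round $\lfloor T/2\rfloor$, or by round $T$, is a sum of independent indicators with mean $cL+O(1)$. Let $\mathcal X$ be the event that all these counts are within $L^{2/3}/2$ of $cL$. Chebyshev's inequality gives $\PP(\mathcal X)=1-o(1)$.

\section{Details of the Proofs}

\subsection{Proof of Lemma~\ref{lem:lowucb}}
\begin{proof}
Work on $\mathcal E\cap\mathcal F$, and consider an undetected run with $N_K(T)\ge T/2$. Let $t$ be the last round in which the target is pulled. Put $n=N_1(t-1)$ and $m=N_K(t-1)$, and let $C_i$ be the total cost spent on arm $i$. In round $t$, the index of the target is at most $\mu_K+b$, where
\[
b=C_K/m+6\sigma\sqrt{L/m}.
\]
Since $t\ge T/2$, we have $3\sqrt{\log t}\ge3\sqrt L-1$ for large $T$. The target was chosen, so
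\[
\hat\mu_1(t-1)+\sigma(3\sqrt L-1)/\sqrt n\le\mu_K+b.
\]
Combine this first with \eqref{eq:floor}, and then with $C_1\ge n\mu_1+W_1(n)-n\hat\mu_1(t-1)$. We obtain
\begin{align}
\tfrac\sigma2\sqrt{L/n}&\le\gamma_{-1}(n)\le\Delta+b,\label{eq:l1}\\
C_1&\ge n(\Delta_{1K}-b)+\sigma(3\sqrt L-1)\sqrt n+W_1(n).\label{eq:l2}
\end{align}
If $b=o(1)$, then \eqref{eq:l1} gives $n=\Omega(L)$, so $W_1(n)=o(n)$ by $\mathcal F$. In that case \eqref{eq:l2} becomes
\begin{equation}\label{eq:l3}
C_1\ge(1-o(1))\big(n\Delta_{1K}+3\sigma\sqrt{nL}\big).
\end{equation}

In part (b) we have $b=O(\sqrt{L/T})$. Then \eqref{eq:l1} gives $n\ge\sigma^2L/(4(\Delta+b)^2)$, and \eqref{eq:l3} gives the bound on the cost.

Suppose part (a) fails. Then there are a fixed $\zeta>0$ and a sequence of horizons, margins and runs as above with $m\sim T$ and $C(T)\le(1-\zeta)V$. Pass to a subsequence on which $\Delta/\Delta_*\to u\in[-\infty,\infty]$. Note that $\sqrt{L/T}=o(\Delta_*)$. If $u>-\infty$, then $V=O(T\Delta_*)$ by \eqref{eq:nu}, so $b=O(\Delta_*)$ and \eqref{eq:l3} applies.

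\emph{Case $u=-\infty$.} Here $V\sim T|\Delta|$. By \eqref{eq:l1} we have $b>|\Delta|$, so $C_K\ge(1-o(1))T|\Delta|$.

\emph{Case $u=\infty$.} Here $b=o(\Delta)$. Lemma~\ref{lem:inv} and \eqref{eq:l1} give $n\ge(1-o(1))\nu(\Delta)$. By \eqref{eq:nu}, $3\sigma\sqrt{\nu(\Delta)L}\ge\Delta\nu(\Delta)$. Hence \eqref{eq:l3} gives
\[
C_1\ge(1-o(1))(\Delta_{1K}+\Delta)\nu(\Delta)=(1-o(1))V.
\]

\emph{Case $u\in\mathbb R$.} By \eqref{eq:l3}, $n=O(T\Delta_*)$. Thus $\log n\le(2/3+o(1))L$, and $\gamma_{-1}(n)\ge(\kappa-o(1))\sigma\sqrt{L/n}$. Put $z=(\Delta+b)/\Delta_*$, which is positive, bounded and at least $u-o(1)$. From \eqref{eq:l1}, \eqref{eq:l3} and the definition of $b$,
\[
C_1\ge(1-o(1))\frac{\Delta_{1K}\kappa^2\sigma^2L}{z^2\Delta_*^2}=(1-o(1))\frac{T\Delta_*}{2z^2},
\qquad C_K=T\Delta_*(z-u+o(1)).
\]
The function $z+1/(2z^2)$ decreases on $(0,1]$ and increases on $[1,\infty)$. Therefore $C_1+C_K\ge T\Delta_*(v(u)-o(1))$, which is $(1-o(1))V$ by \eqref{eq:v}.

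Each case contradicts $C(T)\le(1-\zeta)V$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:loweps}}
\begin{proof}
Work on $\mathcal E\cap\mathcal F\cap\mathcal X$. Let $t$ be the last exploitation round in which the target is pulled. There are $O(L)$ exploration rounds, so $m=N_K(t-1)\sim T$. Hence every arm has $n_i=N_i(t-1)\ge(1-o(1))cL$. The choice of the target implies
\[
\hat\mu_i(t-1)\le\mu_K+b\quad\text{for all }i,\qquad\text{where } b=C_K/m+3\sigma\sqrt{L/m}.
\]
If $C_K>\sqrt T$, the first claim is immediate. Otherwise $b=o(1)$, and $C_i\ge n_i(\Delta_{iK}-o(1))$. Summing over the arms with $\Delta_{iK}>0$ proves the first claim.

By \eqref{eq:floor}, $b\ge-\Delta-\beta(n_1)\ge-\Delta-(1+o(1))s$. Since $\sqrt{L/T}=o(s)$ and $|\Delta|-s\ge\zeta s$, the second claim follows.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:tube}}
\begin{proof}
The first confidence interval is $(\ell,\ell+2\beta(1))$. For $2\le n\le T$, a mean $y\in J_n$ satisfies $y<\ell$ and $y+\beta(n)\ge\ell+\sigma/(2\sqrt T)$. So $\ell+\sigma/(4\sqrt T)$ is a witness.

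Put $q_n=n\beta(n)-\sigma\sqrt n$ and $w_n=\sigma\sqrt n/2$. Both sequences are positive and increasing. Let $Z_n$ be the sum of the first $n$ post-attack rewards of arm $1$, minus $(n\ell-q_n)$. Then $Z_1=\beta(1)+q_1$. For $k\ge2$, $Z_k$ is the projection of $Z_{k-1}+\xi_k+d_k$ onto $[-w_k,w_k]$, where
\[
\xi_k=X_{1,k}-\mu_1,\qquad d_k=\mu_1-\ell+q_k-q_{k-1}.
\]
As a potential we use the Huber function
\[
H_k(z)=\begin{cases}z^2/(2w_k),&|z|\le w_k,\\ |z|-w_k/2,&|z|>w_k.\end{cases}
\]
It satisfies $0\le H_k(z)\le H_{k-1}(z)\le|z|$ and $|H_k'|\le1$, and $H_k'$ is $(1/w_k)$-Lipschitz. The distance moved by the projection equals the decrease of $H_k$. Therefore
\begin{align*}
D(k)-D(k-1)&=H_k(Z_{k-1}+\xi_k+d_k)-H_k(Z_k)\\
&\le H_{k-1}(Z_{k-1})-H_k(Z_k)+|d_k|+H_k'(Z_{k-1})\xi_k+\frac{\xi_k^2}{\sigma\sqrt k}.
\end{align*}
Summing over $2\le k\le n$ and using $|d_k|\le G+q_k-q_{k-1}$ gives
\[
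D(n)-nG\le\beta(1)+q_n+\Big|\sum_{k=2}^nH_k'(Z_{k-1})\xi_k\Big|+\sum_{k=2}^n\frac{\xi_k^2}{\sigma\sqrt k}.
\]
The first sum is a martingale with second moment at most $n\sigma^2$. The second has mean at most $2\sigma\sqrt n$. The right side is nonnegative, and its mean is at most $\beta(1)+n\beta(n)+2\sigma\sqrt n\le4n\beta(n)$.

For $k\ge3$ we have $|Z_{k-1}|\le w_k$, so $D(k)-D(k-1)\le|\xi_k|+|d_k|$. Since $\beta$ decreases, $q_k-q_{k-1}\le\beta(1)$. Also $\E|\xi_k|\le\sigma\le\beta(1)$. This proves the last claim.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:lift}}
\begin{proof}
By induction on $m$, the total added in the first $m$ pulls is
\[
U_m=\max_{1\le j\le m}\big(j(\lambda_j-\mu_i)-W_i(j)\big)^+.
\]
All additions are nonnegative, so $U_m$ is also their cost. This gives (b). Integrating the last inequality of \eqref{eq:max}, applied to $-W_i$, gives (c).

Put $\theta=\max\{\mu_i,\lambda\}$. The post-attack sum $S_m=m\mu_i+W_i(m)+U_m$ satisfies
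\begin{equation}\label{eq:sand}
\max\{m\mu_i+W_i(m),\ m\lambda_m\}\le S_m\le m\theta+\max_{0\le j\le m}\big(W_i(m)-W_i(j)\big).
\end{equation}
Recall that $\lambda_m>\lambda-\beta(m)$. So $\theta$ is a witness provided that, for all $m$,
\[
W_i(m)>-m\beta(m)\qquad\text{and}\qquad\max_{0\le j\le m}\big(W_i(m)-W_i(j)\big)<m\beta(m).
\]
These conditions do not involve the levels. For a fixed $m$, each fails with probability at most $1/(Am^2)$. This follows from \eqref{eq:max}, applied to the reversed walk for the second condition. Finally, $\sum_m2/(Am^2)=\delta/N$. Changing signs gives the statements for capping.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ucb}}
\begin{proof}
If the target has at most $\tau$ pulls in a run, set $\rho=\rho_-$.

\paragraph{Part (a).} An arm $i\ne1,K$ with one pull has index at most $\ell-\beta(1)$. The index of arm $1$ is always larger. So arm $i$ is pulled exactly once, and it has a witness. Arm $1$ has a witness by Lemma~\ref{lem:tube}. For $m\le\tau$ we have $\rho\le\rho_+\le\sigma/\sqrt m<\beta(m)$. Hence Lemma~\ref{lem:lift} applies to the target with $\lambda=\ell+\rho$, and detection has probability at most $\delta/N$.

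The index of the target is at least $\ell+\rho$ in every round $t>N$. Indeed, after $m\le\tau$ pulls its mean is at least $\ell$ and its bonus exceeds $\sigma/\sqrt m\ge\rho$. After more pulls its mean is at least $\ell+\rho$. Next, define
\[
\mathcal B_n=\{W_K(m)<-3\sigma\sqrt{m\log t}\text{ for some }t>n\text{ and }1\le m<t\}.
\]
Then $\PP(\mathcal B_n)\le\sum_{t>n}t^{-7/2}\le n^{-5/2}$. Lifting only increases rewards. So outside $\mathcal B_n$, the index of the target is also at least $\mu_K=\ell+\Delta$ in rounds $t>\max\{n,N\}$.

After $n\ge2$ pulls, the index of arm $1$ is at most $\ell+\gamma_{3/2}(n)$. Considering the round of pull $n+1$, we obtain for $n\ge2$
\begin{equation}\label{eq:key}
N_1(T)>n\quad\Longrightarrow\quad\gamma_{3/2}(n)\ge\rho,\ \text{ and either }\gamma_{3/2}(n)\ge\Delta\text{ or }\mathcal B_n\text{ occurs}.
\end{equation}
Now $\gamma_{3/2}(n)<3\sigma\sqrt{L/n}$ and $\rho\ge\rho_-$. Hence $N_1(T)\le\lceil9T^{2/3}L\rceil$ on every run, and $\{N_1(T)>n\}\subseteq\mathcal B_n$ for all $n\ge n_0$. This proves (a).

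\paragraph{Part (b).} Suppose $k\ge2$ and $\{N_1(T)>n\}\subseteq\mathcal B_n$ for all $n\ge k$. The process $D$ depends only on the rewards of arm $1$, so it is independent of $\mathcal B_n$. By Lemma~\ref{lem:tube},
\begin{equation}\label{eq:tail}
\E\big(D(N_1(T))-D(k)\big)^+\le\sum_{n\ge k}n^{-5/2}\,\E[D(n+1)-D(n)]\le G+2\beta(1).
\end{equation}
Taking $k=n_0$ bounds the expected cost on arm $1$ by $(n_0+1)G+6n_0\beta(n_0)$. An arm $i\ne1,K$ costs $(X_{i,1}-\ell+\beta(1)+3\sigma\sqrt L)^+$, whose mean is at most the stated summand. The expected cost on the target is at most $\Lambda$. This follows from Lemma~\ref{lem:lift}(c) with $a=\Delta/2$ when $\Delta>2\rho_+$, and from Lemma~\ref{lem:lift}(b) and \eqref{eq:max} otherwise.

\paragraph{Part (c).} Fix $\zeta\in(0,1)$ and put $n_1=\lceil(1+\zeta)\nu(\bar\Delta)\rceil$. By \eqref{eq:nu}, $V\ge\Delta_{1K}\nu(\bar\Delta)=\Omega(L/\bar\Delta^2)$. Hence the arms $i\ne1,K$ have expected cost $O(\sqrt L)=o(V)$. Lemma~\ref{lem:tube} gives $\E(D(n_1)-n_1G)^+=o(n_1)=o(V)$. Moreover,
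\[
n_1G\le(1+\zeta)(\Delta_{1K}+\bar\Delta)\nu(\bar\Delta)+o(V).
\]
This is clear if $\Delta_{1K}+\Delta\ge0$. Otherwise $V\ge T\Delta_{1K}$, while $n_1G=o(T)$. Since $\zeta$ is arbitrary, it remains to prove
\begin{equation}\label{eq:goal}
\E\big(D(N_1(T))-D(n_1)\big)^+=o(V),\qquad\E\big(C_K-T(\bar\Delta-\Delta)\big)^+=o(V),
\end{equation}
where $C_K$ is the cost spent on the target.

\emph{Case $\Delta>2\rho_+$.} For large $T$ we have $\bar\Delta=\Delta$. By Lemma~\ref{lem:inv}, $\gamma_{3/2}(n)<\Delta$ for $n_1\le n\le T$. So \eqref{eq:key} allows $k=n_1$ in \eqref{eq:tail}. Also $\E\,C_K\le\sigma^2/\Delta=o(V)$. This proves \eqref{eq:goal}.

\emph{Case $\Delta\le2\rho_+$.} Now $n_1$ and $V$ are both $\Omega(T^{2/3})$. We first show that $\rho=(1+o(1))\Delta_*$ on $\mathcal E$. By (a), for large $T$ the target has a pull number $\tau+1$, in some round $t>\tau$. Apply \eqref{eq:sand} to its first $\tau$ pulls, with $\lambda=\ell$. On $\mathcal E$, its index in round $t$ is at most
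\[
\max\{\mu_K,\ell\}+9\sigma\sqrt{L/\tau}=\ell+O(T^{-1/3}L).
\]
With $n=N_1(t-1)<t$, the index of arm $1$ is at least
\[
\ell+\frac{\sigma}{\sqrt n}\Big(3\sqrt{\log t}-\sqrt{2\log(At^2)}\Big)\ge\ell+\frac\sigma{\sqrt n}
\]
for large $T$. The target was chosen, so $n=\Omega(T^{2/3}/L^2)$. On $\mathcal E$, both pre-attack means used to compute $\rho$ therefore have error $o(1)$. This gives $\rho=(1+o(1))\Delta_*$.

It follows that $\max\{\Delta,\rho\}\sim\bar\Delta$ on $\mathcal E$. By Lemma~\ref{lem:inv} and \eqref{eq:key}, $N_1(T)\le n_1$ on the event $\mathcal G=\mathcal E\setminus\mathcal B_{n_1}$. We have $\PP(\mathcal G^c)=O(1/T)$. So the first expectation in \eqref{eq:goal} is at most
\[
\E[D(T)\mathbf 1_{\mathcal G^c}]\le TG\,\PP(\mathcal G^c)+4T\beta(T)=O(\sqrt{TL})=o(V).
\]
For the second, Lemma~\ref{lem:lift}(b) gives
\[
C_K-T(\bar\Delta-\Delta)\le T(\rho-\bar\Delta)^++\max_{j\le T}|W_K(j)|.
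\]
The maximum has mean $O(\sqrt T)=o(V)$. Outside $\mathcal E$, the term $T(\rho-\bar\Delta)^+$ contributes at most $T\rho_+\PP(\mathcal E^c)=o(1)$. On $\mathcal E$ it vanishes if $\Delta\ge2\Delta_*$. If $\Delta<2\Delta_*$, it is $o(T\Delta_*)$ on $\mathcal E$, while $V=\Omega(T\Delta_*)$. This proves \eqref{eq:goal}.

The high-probability statement follows from Markov's inequality.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:avg}}
\begin{proof}
The margin has a bounded density, which is continuous at $0$ with value $f_0$. Substitute $\Delta=u\Delta_*$. For $0\le\Delta\le\sigma$, \eqref{eq:nu} gives $V/(T\Delta_*)=O(\min\{1,u^{-2}\})$. By \eqref{eq:v} and dominated convergence,
\[
\E[V\mathbf 1_{\{0\le\Delta\le\sigma\}}]\sim f_0T\Delta_*^2\int_0^\infty v(u)\,du=\tfrac32f_0T\Delta_*^2=M.
\]
Theorem~\ref{thm:ucb}(c) is uniform on this range. For all $\Delta>\sigma$, Theorem~\ref{thm:ucb}(b) bounds the conditional mean cost by $O(L(1+\Delta))$, which integrates to $O(L)=o(M)$. This proves the upper bound.

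Given any margin in $[0,\sigma]$, the event in the hypothesis and the event of Lemma~\ref{lem:lowucb} hold together with probability at least $p-o(1)$. Integrating part (a) of that lemma gives $(p-o(1))M$. Integrating part (b) over $0\le\Delta\le\sigma\sqrt{L/T}$ gives $\Omega(\sqrt{TL})$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sign}}
\begin{proof}
Fix $k$ with $\beta(k)\le\Delta/8$, and take $h<\min\{\Delta/4,\ \sigma/(4\sqrt k)\}$.

In $P_+$, use Theorem~\ref{thm:ucb}. In $P_-$, subtract $10\sigma\sqrt L$ from every reward of the arms $i\ne1,K$, and change nothing else. Since $|r_1-\mu_1|<\beta(1)$, a union bound shows that the means of the shown rewards are witnesses with probability at least $1-\delta$. On $\mathcal E$, a shifted arm has index at most $\mu_i-4\sigma\sqrt L$, and the target has index at least $\mu_K-3\sigma\sqrt L$. So for large $T$ each shifted arm is pulled once. Put $n=\lfloor36\sigma^2L/h^2\rfloor+1$. On $\mathcal E$, arm $1$ has index below $\mu_K$ after $n$ pulls, so outside $\mathcal B_n$ it is not pulled again. This attack wins with budget $O(\sqrt L)$.

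Now suppose one online attack wins with both of the last two budgets. Let $\mathcal H$ be the event that arm $1$ is pulled at least $k$ times and its post-attack mean after $k$ pulls is below $\ell+\Delta/2$. This event depends on the rewards of arm $1$ only through the first $k$. By Pinsker's inequality,
\[
|P_+(\mathcal H)-P_-(\mathcal H)|\le h\sqrt k/\sigma<1/4.
\]
Consider a run in $\mathcal E\cap\mathcal F$ that meets the three conditions for winning. Inequality \eqref{eq:l1} did not use the sign of $\Delta_{1K}$, so $N_1(T)=\Omega(L)$ in either environment.

In $P_+$, outside $\mathcal H$, every witness for arm $1$ exceeds $\ell+3\Delta/8$. Then \eqref{eq:floor} holds with this higher floor, and the proof of Lemma~\ref{lem:lowucb}(a) applies with margin $5\Delta/8$. The cost is at least
\[
(9-o(1))\,\sigma^2L\,\frac{h+5\Delta/8}{(5\Delta/8)^2}\ge(8/5-o(1))V,
\]
which exceeds the budget. Hence $P_+(\mathcal H)\ge2/3-o(1)$.

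In $P_-$, on $\mathcal H$, every witness for arm $1$ is below $\ell+5\Delta/8<\mu_1-\Delta/8$. The cost is then at least $N_1(T)(\Delta/8-o(1))=\Omega(L)$, which exceeds the budget. Hence $P_-(\mathcal H)\le1/3+o(1)$, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:eps}}
\begin{proof}
By Lemmas~\ref{lem:tube} and~\ref{lem:lift}, detection has probability at most $(N-1)\delta/N$.

The sequence $\beta(n)-3\sigma/(2\sqrt n)$ is positive, eventually decreasing, and asymptotic to $\beta(n)\to0$. For large $T$, its minimum over $2\le n\le\bar n$ is therefore attained at $\bar n$. Thus $\lambda_0=\ell-(1+o(1))s$.

The mean of the target always exceeds $\lambda_0$. So the capped arms are never exploited, and arm $1$ is not exploited while its count lies in $[2,\bar n]$. It is exploited at most once while its count is $1$. On $\mathcal X$ and for large $T$, the initial pull, this extra pull and the exploration pulls total at most $2+cL+L^{2/3}/2\le\bar n$. Hence no non-target count ever exceeds $\bar n$.

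Apply Lemmas~\ref{lem:tube} and~\ref{lem:lift}(b), then \eqref{eq:max} and Markov's inequality. With probability $1-o(1)$, the non-target arms cost at most
\[
\bar nG+\bar n\sum_{i\ne1,K}(\mu_i-\lambda_0)^++o(L).
\]
This equals the first bound in the theorem.

The level of the target minus $\mu_K$ is $-\Delta-(1+o(1))s$. If $\Delta\ge-(1-\zeta)s$, this is at most $-\zeta s/2$ for large $T$. Lemma~\ref{lem:lift}(c) then bounds the expected cost on the target by $\sigma^2/(\zeta s)=o(L)$. If $\Delta\le-(1+\zeta)s$, Lemma~\ref{lem:lift}(b) bounds that cost by $(1+o(1))(|\Delta|-s)T$ plus a term of mean $O(\sqrt T)$. Both $\sqrt T$ and $L$ are $o(sT)$. Markov's inequality finishes both cases.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gen}}
\begin{proof}
On $\mathcal E$, consider an undetected run with $m=N_K(T)=T-o(T)$ and witnesses $\theta_i$. For each fixed $x>0$ and large $T$, we have $m>g(T,x)$. Therefore $\theta_K>\theta_1-x>\ell-x$. On the other hand,
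\[
\theta_K<\hat\mu_K(T)+\beta(m)\le\mu_K+C(T)/m+o(1).
\]
So $C(T)/m\ge-\Delta-x-o(1)$. Since $x$ is arbitrary, the lower bound follows.

For the attack, choose $x_T\to0$ slowly enough that $x_T\ge\sigma/\sqrt T$ and $g(T,x_T)=o(T)$. Keep arm $1$ in the tube, cap the other non-target arms at $\ell$, and lift the target to $\ell+2x_T$. By Lemmas~\ref{lem:tube} and~\ref{lem:lift}, with probability at least $1-\delta$ there are witnesses with $\theta_K\ge\ell+2x_T$ and $\theta_i\le\ell+x_T$ for all $i\ne K$. On this event, each non-target arm is pulled at most $g(T,x_T)$ times. The same lemmas then bound the cost by $T(2x_T-\Delta)^+$ plus a nonnegative variable of mean $O(g(T,x_T)+\sqrt T)=o(T)$. Markov's inequality completes the proof.
\end{proof}

\end{document}
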